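# Optimal Randomized Algorithms for Coin Weighing with a Spring Scale when the True Coins Have Unequal Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A spring scale reports the exact total weight of any subset of $n$ coins. Bshouty showed how to find $k=o(n)$ identical counterfeit coins with about $2k\log(n/k)/\log k$ weighings, saving a factor of order $\log k$ over binary search. This saving has depended on all true coins having exactly the same weight. We show that randomized adaptive algorithms do not need that assumption.

For arbitrary non-negative real weights, we find every coin that carries at least a $1/k$ share of the total weight. The algorithm never errs, and its expected number of weighings is $(2+o(1))k\log(n/k)/\log k+O(k)$.

We then allow weights of either sign. This is the problem of learning a near-best $k$-term approximation to an arbitrary real linear function from its values on $\{0,1\}^n$. With probability $9/10$ we come within a factor $1+\epsilon$ of the least squared error in the coefficients, using $(2+o(1))k\log(n/k)/\log k+O(k/\epsilon)$ weighings.

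Both algorithms take polynomial time, the first in expectation. The bounds are optimal up to a constant factor for $n\ge 2k$ and $n\ge 2k/\epsilon^2$, respectively. They are optimal up to a factor $1+o(1)$ when $k\to\infty$, $k=n^{o(1)}$ and $\epsilon$ is fixed.

**Keywords:** Combinatorial Search, Learning with Queries, Stable Sparse Recovery.

## 1 Introduction

In *coin weighing with a spring scale*, coin $i\in[n]$ has an unknown weight $x_i$, and weighing a set $S$ reveals $\sum_{i\in S}x_i$. The nominal weight of a true coin is subtracted, so in the classical problem $x\in\{0,1\}^n$. Erdős and Rényi [ER63], Lindström [L65], and Cantor and Mills [CM66] showed that this problem takes $(2+o(1))n/\log n$ non-adaptive weighings. For $k=o(n)$ counterfeit coins, Bshouty [B09] gave an adaptive polynomial time algorithm with

$$(2+o(1))\frac{k\log(n/k)}{\log k}\tag{1}$$

weighings. He obtained the same bound for non-negative integer weights of total $k$.

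Later work allowed the counterfeit coins to have real weights [BM12, K12, C13], or allowed errors in the readings [BM11, LW20]. In these papers the true coins still have weight exactly $0$. The assumption matters, because the factor $\log k$ comes from decoding many bits out of each reading, and small deviations in the true coins accumulate and hide the low-order bits. We ask whether (1) survives without it.

The *heavy coin problem* is the following. The weights are arbitrary non-negative reals with total $W>0$. Output all coins of weight at least $W/k$, together with their weights.

For integer weights and $W=k$ this is Bshouty's problem. For real weights, repeated halving solves it with $O(k\log(2n/k))$ weighings, as in the dyadic search for heavy hitters [CM05]. In this paper we give a randomized adaptive algorithm that is always correct and makes

$$(2+o(1))\frac{k\log(n/k)}{\log k}+O(k)\tag{2}$$

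weighings in expectation (Theorem 10).

The *stable recovery problem* is the following. The vector $x\in\mathbb R^n$ is arbitrary, and $0<\epsilon\le1$ is given. Let $\mathrm{Err}_k(x)$ be the Euclidean norm of $x$ after its $k$ entries of largest absolute value are deleted. Output a vector $\hat x$ with at most $k$ nonzero entries such that

$$\|x-\hat x\|^2\le(1+\epsilon)\,\mathrm{Err}_k(x)^2 .$$

This is the $\ell_2/\ell_2$ guarantee of compressed sensing, with measurements restricted to subset sums. The sketch of Gilbert, Li, Porat and Strauss [GLPS10] achieves it with $O((k/\epsilon)\log(n/k))$ measurements. Non-adaptive algorithms need $\Omega(k\log(n/k))$ measurements even with arbitrary real coefficients [DIPW10].

Using both adaptivity and large coefficients, Indyk, Price and Woodruff [IPW11] obtained $O((k/\epsilon)\log\log(n/k))$ measurements. Nakos, Shi, Woodruff and Zhang [NSWZ18] improved this to

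$$O\left(k\log\log\frac nk+\frac k\epsilon\log\log\frac1\epsilon\right).$$

The known lower bound in that model is $\Omega(k/\epsilon+\log\log n)$ [ACD13, PW13]; see also [KP19]. For a spring scale, we know of no earlier algorithm for either of our problems with $o(k\log(n/k))$ weighings.

We give a randomized adaptive algorithm that solves the stable recovery problem with probability $9/10$ in

$$(2+o(1))\frac{k\log(n/k)}{\log k}+O\left(\frac k\epsilon\right)\tag{3}$$

weighings (Theorem 12). For $k\ge n^{c}$ with $c>0$ fixed, this is $O(k/\epsilon)$. In that range subset sums alone improve on the above bounds for unrestricted measurements.

Theorem 13 shows that (2) has the optimal order for $n\ge2k$, and (3) for $n\ge2k/\epsilon^2$. It also shows that the constant $2$ cannot be lowered. So for $k\to\infty$, $k=n^{o(1)}$ and fixed $\epsilon$, unequal true coins cost nothing to first order. The constants hidden in $O(k)$ and $O(k/\epsilon)$ are very large.

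The algorithms have two main ingredients. First, we combine Bshouty's Fourier construction with linear codes. This lets $(1+o(1))m$ weighings evaluate $m$ disjoint linear forms with integer coefficients up to $m^{1/2-o(1)}$, exactly, on real inputs. That is enough once each coin we seek outweighs its surroundings by a power of $k$.

The second ingredient reaches that state. The shrinking step of [IPW11] would need about $\log\log k$ measurements per coin. We let searches at different stages share one measurement and separate them afterwards, so that the cost per coin is constant. Superposition and successive cancellation are standard in multiple-access coding [CT06]. The difficulty here is that the quantities to be cancelled are unknown real numbers. We resolve it with a schedule in which every search finishes before its contribution has to be cancelled.

Section 2 contains the Fourier construction and Section 3 the shared search. Sections 4 and 5 solve the two problems, and Section 6 proves the lower bounds.

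Throughout, $2\le k\le n$, logarithms are binary, and readings are exact. Running time counts arithmetic operations on real numbers. In our bounds, $o(1)$ is a bounded function of $k$ alone (of $m$ alone in Theorem 1) that tends to $0$. We write $x_S$ and $x_{-S}$ for the restrictions of $x$ to $S$ and to its complement.

## 2 Weighing Linear Forms

A *batch of size $m$ and height $U$* is a list of $m$ linear forms in $x$ with pairwise disjoint supports and integer coefficients in $[-U,U]$. This section shows how to evaluate a batch with a spring scale.

### 2.1 Fourier Representation

For $a,z\in\mathbb F_2^\nu$ let $\chi_a(z)=(-1)^{a\cdot z}$, and let $|a|$ be the Hamming weight of $a$. The Fourier coefficients of $f:\mathbb F_2^\nu\to\mathbb R$ are

$$\hat f(a)=2^{-\nu}\sum_z f(z)\chi_a(z).$$

Multiplying $f$ by $\chi_a$ translates $\hat f$ by $a$. If $H$ is a subspace and $f$ is constant on the cosets of $H^\perp$, then $\hat f$ vanishes outside $H$.

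### 2.2 The Weighing Matrix

**Theorem 1** *There is an integer function $U(m)=m^{1/2-o(1)}$, with $2\le U(m)\le m$ for $m\ge2$, for which the following hold for all real $x$, with polynomial time algorithms.*

1. *A batch of size $m$ and height $U(m)$ can be evaluated with $(1+o(1))m$ weighings.*
2. *A batch of size $m$ and height $U$ can be evaluated with $O(m+U^3)$ weighings.*

**Proof.** For $m$ below an absolute constant, take $U(m)=2$ and use four weighings per form. For larger $m$ put

$$\nu=\left\lfloor\log\frac m{\log m}\right\rfloor,\qquad s=\nu^{2/3},\qquad e=\left\lfloor\frac\nu2-s-2s\log(\nu+1)\right\rfloor,\qquad U(m)=2^{e-1}.$$

Let $A$ be the set of $a\in\mathbb F_2^\nu$ with $\nu/2-s\le|a|\le\nu/2+s$. Then $0\notin A$, and $|A|=(1-o(1))2^\nu$ by Chebyshev's inequality.

For each $a\in A$ choose an $e$-dimensional subspace $H_a$, supported inside the support of $a$, whose nonzero vectors have weight greater than $2s$. The Gilbert–Varshamov greedy procedure finds one. Indeed, while the dimension is below $e$, fewer than $2^e(\nu+1)^{2s}\le2^{|a|}$ vectors lie within distance $2s$ of the subspace, so it can be extended.

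For an integer $c$ with $|c|\le2^{e-1}$, let $g_{a,c}$ equal $+1$ on $2^{e-1}+c$ of the $2^e$ cosets of $H_a^\perp$ and $-1$ on the others. The function

$$f_{a,c}=\frac{1+\chi_a\,g_{a,c}}2$$

takes values in $\{0,1\}$. For $b\in A$ we have $\hat f_{a,c}(b)=\hat g_{a,c}(a+b)/2$. If $b=a$, this equals $c2^{-e}$. If $b\ne a$, it is zero, because $a+b\in H_a$ would give $|b|=|a|-|a+b|<\nu/2-s$.

Take up to $|A|$ of the forms and label them by distinct elements of $A$. Let coin $i$ occur in the form labelled $a(i)$, with coefficient $c_i$. For each $z\in\mathbb F_2^\nu$, weigh the coins of these forms that have $f_{a(i),c_i}(z)=1$. The readings form the function $F=\sum_ix_if_{a(i),c_i}$, and for $a\in A$,

$$2^e\hat F(a)=\sum_{i:\,a(i)=a}c_ix_i .$$

This is the value of the form labelled $a$. All $m$ forms take at most $(m/|A|+1)2^\nu=(1+o(1))m$ weighings.

For part 2, note that $U(m)=\Omega(m^{1/3})$, and pad the batch with $O(U^3)$ zero forms. ■

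### 2.3 Estimating a Norm and Locating a Coin

A set of coins is called a *block*. The next lemma estimates the norm of a block with one form.

**Lemma 2** *Let $g_i$, $i\in B$, be independent and uniform in $\{-Q,\dots,Q\}$, and let $\rho=|\sum_{i\in B}g_ix_i|/Q$. For $1\le u\le Q$,*

$$\Pr[\rho<\|x_B\|/u]\le4/u,\qquad\Pr[\rho>u\|x_B\|]\le1/u^2 .$$

**Proof.** We may assume $\|x_B\|=1$. The second bound is Chebyshev's inequality.

For the first we use Ball's theorem [B86]: every hyperplane section of a unit cube has volume at most $\sqrt2$. Let $\xi_i$ be independent and uniform in $[-1/2,1/2]$. Then $g+\xi$ is uniform in a cube of side $2Q+1$, so $\langle g+\xi,x_B\rangle$ has density at most $\sqrt2/(2Q+1)$. Independently of $g$, we have $|\langle\xi,x_B\rangle|\le1$ with probability at least $11/12$. Hence

$$\Pr[\rho<1/u]\le\frac{12}{11}\cdot\frac{2\sqrt2\,(Q/u+1)}{2Q+1}\le\frac4u.\qquad■$$

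A coin $i$ is *$\lambda$-dominant in $B$* if $i\in B$, $x_i\ne0$ and $\|x_{B\setminus\{i\}}\|\le|x_i|/\lambda$. The following procedure, which we call *read-out*, adapts the locating step of [IPW11].

**Lemma 3** *Let $U\ge2$ and $R\ge1$ be integers. Given $m$ disjoint blocks, we can use $R+1$ batches of size $m$ and height $U$ to return at most one coin from each block. A coin that is $\lambda$-dominant in its block $B$ is returned except with probability*

$$200U^2/\lambda^2+|B|U^{-R}.$$

**Proof.** Draw independent uniform signs $\sigma_l$ and labels $h_1(l),\dots,h_R(l)\in[U]$ for each coin $l$. The blocks are treated in parallel. For a block $B$, evaluate $z_0=\sum_{l\in B}\sigma_lx_l$, and stop if it is zero. Put $S_1=B$. For $s=1,\dots,R$ evaluate

$$z_s=\sum_{l\in S_s}\sigma_lh_s(l)x_l ,$$

and let $S_{s+1}$ consist of the $l\in S_s$ for which $h_s(l)$ is the integer nearest to $z_s/z_0$. If $S_{R+1}$ is a single coin, return it.

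Let $i$ be $\lambda$-dominant. Let $S_s^*$ be the set of other coins of $B$ that agree with $i$ under $h_1,\dots,h_{s-1}$. Put $e_0=z_0-\sigma_ix_i$ and $e_s=\sum_{l\in S^*_s}\sigma_lh_s(l)x_l$. Then

$$\mathbb Ee_0^2\le x_i^2/\lambda^2,\qquad\mathbb Ee_s^2\le U^{3-s}x_i^2/\lambda^2 .$$

So, except with probability $192U^2/\lambda^2$, we have $|e_0|\le|x_i|/(8U)$ and $|e_s|\le|x_i|/8$ for all $s\ge1$. In that event $S_s=S_s^*\cup\{i\}$ for all $s$ by induction, since

$$\left|\frac{z_s}{z_0}-h_s(i)\right|=\frac{|e_s-h_s(i)e_0|}{|z_0|}<\frac12 .$$

Finally, $S^*_{R+1}$ is nonempty with probability at most $|B|U^{-R}$. ■

The *standard read-out* is the case $m=k$, $U=U(k)$ and $R=\lceil\log_U(100kn)\rceil$. Its terms $|B|U^{-R}$ sum to at most $1/(100k)$ over the blocks. By Theorem 1 it makes

$$(2+o(1))\frac{k\log(n/k)}{\log k}+O(k)\tag{4}$$

weighings.

## 3 Many Searches in One Measurement

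Read-out needs strong dominance, but a random partition into $O(k)$ blocks gives only constant dominance. This section bridges the gap at constant cost per block.

Let the integer $u_1$ be a sufficiently large absolute constant, and put $u_{\ell+1}=u_\ell^2$.

**Theorem 4** *Let $L\ge1$ and $v=u_{L+1}$. Given disjoint blocks $B_1,\dots,B_m$ and a number $\tau>0$, we can find subsets $B_j'\subseteq B_j$ with $O(m+v^{46})$ weighings so that the following holds for each $j$. If $i$ is $u_1^{16}$-dominant in $B_j$ and $v^{-3}\le|x_i|/\tau\le v^3$, then with probability at least $0.9$ the coin $i$ is $v^2$-dominant in $B_j'$.*

Nothing is assumed about the other blocks, although they share measurements with $B_j$.

### 3.1 The Algorithm

**Scaling.** Obtain an estimate $\rho_j$ for each block from Lemma 2 with $Q=v$. Let $c_j=\lfloor v^4\tau/\rho_j\rfloor$ if $\rho_j\ge\tau/v^4$, and $c_j=0$ otherwise. Thus $0\le c_j\le v^8$. For $i\in B_j$ put $y_i=c_jx_i/(v^4\tau)$. By Lemma 2,

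$$\Pr[\|y_{B_j}\|>u]\le4/u\qquad(1\le u\le v).\tag{5}$$

**Messages.** Block $j$ passes through levels $\ell=1,\dots,L+1$. At level $\ell$ it has a set $S(j,\ell)$ of surviving coins, starting from $S(j,1)=B_j$. For each coin $i$ and level $\ell$, draw independently a uniform sign $\sigma_\ell(i)$ and a uniform label $h_\ell(i)\in\{1\}\times[u_\ell]^{128}$. The *message* of the pair $(j,\ell)$ is

$$z(j,\ell)=\sum_{i\in S(j,\ell)}\sigma_\ell(i)\,y_i\,h_\ell(i)\in\mathbb R^{129}.$$

Its first coordinate is denoted $z_0(j,\ell)$.

**Schedule.** Split the blocks into groups of $P=2^L$, padding with empty blocks. The groups run in parallel. We describe one group, with blocks numbered $1,\dots,P$. Put $D_\ell=2^{L+1-\ell}$. At time $t$ we measure

$$Y_t=\sum_{\ell=1}^Lu_\ell^{12}\,z(t+D_\ell,\ell).$$

Each message is estimated twice. An early estimate $\hat z$ advances the search. A later and finer estimate $\tilde z$ cancels the message from the measurement that contains it. For $j\notin[P]$ we set $z=\tilde z=0$.

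At each time $t=1-P,\dots,P-1$ we perform three steps.

1. For each $\ell\le L$ let $j=t+D_{\ell+1}$ and $s=j-D_\ell$. If $j\in[P]$ and block $j$ has not been dropped, *read* the pair $(j,\ell)$ by computing
$$\hat z(j,\ell)=u_\ell^{-12}\Big(Y_s-\sum_{\ell<\ell'\le L}u_{\ell'}^{12}\,\tilde z(s+D_{\ell'},\ell')\Big).$$
   - If $|\hat z_0(j,\ell)|<1/u_\ell$, *drop* the block. Measure $z(j,\ell)$ separately and put $\tilde z(j,\ell)=z(j,\ell)$. Put $\tilde z(j,\ell')=0$ for $\ell'\ne\ell$, and $S(j,\ell')=\emptyset$ for $\ell'>\ell$.
   - Otherwise let $\hat h(j,\ell)$ be $\hat z(j,\ell)/\hat z_0(j,\ell)$ rounded coordinatewise, and put $S(j,\ell+1)=\{i\in S(j,\ell):h_\ell(i)=\hat h(j,\ell)\}$.

2. If $j=t+1$ lies in $[P]$ and has not been dropped, *finish* it. Measure $z_0(j,L+1)$ separately, and for every $\ell\le L$ put
$$\tilde z(j,\ell)=\operatorname{sgn}(\hat z_0(j,\ell))\;|z_0(j,L+1)|\;\hat h(j,\ell).$$

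3. Measure $Y_t$.

The output is $B'_j=S(j,L+1)$.

Every quantity is available when it is needed. In step 1 we have $s<t$, and each block to be cancelled has number $s+D_{\ell'}\le s+D_{\ell+1}=t$. That block was therefore finished or dropped by time $t-1$. For step 3, the set $S(t+D_\ell,\ell)$ is known after step 1 at time $t$.

The signs and labels of block $j$ at level $\ell$ are first used after $S(j,\ell)$ has been determined. They are therefore independent of the pair $(y,S(j,\ell))$.

### 3.2 Analysis of the Algorithm

We first count weighings. After multiplication by $v^4\tau$, every form in steps 1–3 has integer coefficients in $x$ of absolute value at most $u_L^{13}v^8\le v^{15}$. At a given time, each coordinate of $Y_t$, taken over all groups, is one batch. So is each coordinate of the separate measurements. A block is measured separately only once.

Including the scaling, there are $O(P)$ batches of total size $O(m+P)$. Since $P\le v$, Theorem 1 gives $O(m+v^{46})$ weighings.

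We turn to correctness. In the rest of this subsection the constants in $O(\cdot)$ do not depend on $u_1$.

The *leader* of $(j,\ell)$ is the coin $i\in S(j,\ell)$ with the largest $|y_i|$, ties being broken by index. Let $z^*(j,\ell)=\sigma_\ell(i)y_ih_\ell(i)$ be its term in the message, with $z^*=0$ if the set is empty. We call $(j,\ell)$

- *clean* if $\|z(j,\ell)-z^*(j,\ell)\|_\infty\le u_\ell^{-13}$;
- *misread* if it is read and $\|\hat z(j,\ell)-z(j,\ell)\|_\infty>u_\ell^{-3}$;
- *sound* if all pairs $(j,\ell')$ with $\ell\le\ell'\le L+1$ are clean and none is misread.

Pairs with $j\notin[P]$ count as sound. The first lemma holds whatever mistakes were made at earlier levels.

**Lemma 5** *For $2\le\ell\le L+1$, the pair $(j,\ell)$ is clean with probability $1-O(1/u_\ell)$.*

**Proof.** Write $u=u_\ell$. Let $Z$ be the sum of $y_i^2y_l^2$ over ordered pairs of distinct coins of $B_j$ with $h_{\ell-1}(i)=h_{\ell-1}(l)$. Two labels agree with probability $u^{-64}$, so $\mathbb E[Z\mid y]\le\|y_{B_j}\|^4u^{-64}$. By (5) and Markov's inequality, $Z\le u^{-59}$ except with probability $5/u$.

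All coins of $S=S(j,\ell)$ have the same label at level $\ell-1$. Let $\theta$ be the norm of $y_S$ with the leader removed. Then

$$Z\ge\sum_{i\in S}y_i^2\left(\|y_S\|^2-y_i^2\right)\ge\|y_S\|^2\theta^2\ge\theta^4 .$$

Hence $\theta^2\le u^{-29}$ except with probability $5/u$.

Condition on $y$ and $S$ with this property. Each coordinate of $z-z^*$ has second moment at most $u^2\theta^2\le u^{-27}$. It therefore exceeds $u^{-13}$ in absolute value with probability at most $1/u$. ■

**Lemma 6** *Let $\ell\le L$ and let $(j,\ell)$ be sound.*

1. *If its leader $i$ has $|y_i|\ge2/u_\ell$, then $i\in B'_j$.*
2. $\|\tilde z(j,\ell)-z(j,\ell)\|_\infty\le2u_\ell^{-13}$.

**Proof.** Consider any pair that is read, clean and not misread, and let $u$ be the parameter of its level. Then $\|\hat z-z^*\|_\infty\le2u^{-3}$. In particular, the block is not dropped there if the leader has $|y_i|\ge2/u$.

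Suppose the block is not dropped there, so $|\hat z_0|\ge1/u$. Then a leader $i$ exists, and $|y_i|\ge1/(2u)\ge2/u^2$. The sign of $\hat z_0$ is that of $z_0^*$. If $h$ is the label of $i$, then

$$\|\hat z/\hat z_0-h\|_\infty\le u\cdot2u^{-3}(1+u)<1/2 .$$

So $\hat h=h$. Thus $i$ is the leader at the next level, and it meets that level's threshold $2/u^2$.

By induction, if $(j,\ell)$ is sound and the block is not dropped at or before level $\ell$, then the block finishes with the same leader $i$. This proves part 1. In the same case, cleanness at level $L+1$ shows that $|z_0(j,L+1)|$ is within $v^{-13}$ of $|y_i|$. Therefore

$$\|\tilde z(j,\ell)-z^*(j,\ell)\|_\infty\le u_\ell v^{-13}\le u_\ell^{-13},$$

which gives part 2. If the block is dropped at or before level $\ell$, then $\tilde z(j,\ell)=z(j,\ell)$. ■

A failure at one level can spoil the reading of lower levels. In the other direction only the size of a message matters, and that is controlled by (5). The resulting recursion can therefore be solved from the top level down.

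**Lemma 7** *For $2\le\ell\le L+1$, the pair $(j,\ell)$ is sound with probability at least $1-u_\ell^{-1/2}$. The pair $(j,1)$ is misread with probability $O(1/u_1)$.*

**Proof.** For $\ell\ge2$, let $q_\ell$ be the maximum over $j$ of the probability that $(j,\ell)$ is not sound. Fix $(j,\ell)$ with $1\le\ell\le L$, and write $u=u_\ell$ and $j_{\ell'}=j-D_\ell+D_{\ell'}$. If the pair is read, then

$$u^{12}(\hat z-z)(j,\ell)=\sum_{\ell'<\ell}u_{\ell'}^{12}\,z(j_{\ell'},\ell')+\sum_{\ell<\ell'\le L}u_{\ell'}^{12}\,(z-\tilde z)(j_{\ell'},\ell').\tag{6}$$

If all pairs in the second sum are sound, Lemma 6 bounds its coordinates by $\sum_{\ell'}2/u_{\ell'}\le1$.

Consider a pair in the first sum. By (5), its block has $y$-norm at most $u$ except with probability $4/u$. Given this, each coordinate of its message has second moment at most $u_{\ell'}^2u^2\le u^3$, and so exceeds $u^2$ in absolute value with probability at most $1/u$. Hence, except with probability $O(\ell/u)$, the coordinates of the first sum are at most $2u^6\cdot u^2$.

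Since $(2u^8+1)u^{-12}\le u^{-3}$, equation (6) gives

$$\Pr[(j,\ell)\text{ is misread}]\le O(\ell/u_\ell)+\sum_{\ell'>\ell}q_{\ell'}.\tag{7}$$

Together with Lemma 5, this yields, for $2\le\ell\le L+1$,

$$q_\ell\le O(\ell/u_\ell)+2\sum_{\ell'>\ell}q_{\ell'}.$$

Now $\sum_{\ell'>\ell}u_{\ell'}^{-1/2}\le2/u_\ell$. Downward induction gives $q_\ell\le(O(\ell)+4)/u_\ell\le u_\ell^{-1/2}$ when $u_1$ is large. The last assertion is (7) with $\ell=1$. ■

**Proof of Theorem 4.** Let $i$ be as in the statement, so $|x_i|\le\|x_{B_j}\|\le2|x_i|$. By Lemma 2, with probability $1-O(1/u_1)$,

$$\|x_{B_j}\|/u_1\le\rho_j\le u_1\|x_{B_j}\|/8 .$$

In that event $v^{-4}\le\rho_j/\tau\le v^4$, so the scale factor $c_j/(v^4\tau)$ lies between $1/(2\rho_j)$ and $1/\rho_j$. Hence $2/u_1\le|y_i|\le u_1$, and the rest of the block has $y$-norm at most $u_1^{-15}$. Thus $i$ is the leader of $(j,1)$, and by Chebyshev's inequality this pair is clean except with probability $O(u_1^{-2})$.

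By Lemma 7, the pair $(j,1)$ is not misread and $(j,2)$ is sound, except with probability $O(1/u_1)$. A union bound and Lemma 6 give $i\in B_j'$ with probability $1-O(1/u_1)$.

When $i\in B_j'$, all coins of $B'_j$ have the label $h_L(i)$. The other coins of $B_j$ with this label have expected squared norm at most $v^{-64}x_i^2$. So their norm exceeds $|x_i|/v^2$ with probability at most $v^{-60}$. For large $u_1$ the total failure probability is below $0.1$. ■

### 3.3 Finding Large Coins

For a positive integer $\kappa$, call a coin *$\kappa$-large* if $x_i\ne0$ and $x_i^2\ge\mathrm{Err}_\kappa(x)^2/\kappa$.

**Corollary 8** *Fix $\eta>0$. There is a procedure $\mathrm{Find}(\kappa)$ that makes $O_\eta(\kappa+N^\eta)$ weighings on at most $N$ coins and returns $O(\kappa)$ coins with their weights. Each $\kappa$-large coin is returned with probability at least $1/4$. The time is polynomial in $N$ and $\kappa$.*

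**Proof.** Take the largest $L$ for which $v=u_{L+1}\le\max(u_2,N^{\eta/46})$. Then $v>N^{\eta/92}$. Let $m=C\kappa$ for a large constant $C$.

Place each coin in one of $m$ blocks uniformly at random. Independently, form a set $B_0$ by including each coin with probability $1/m$. Let $\tau$ be the estimate of $\|x_{B_0}\|$ from Lemma 2 with $Q=v$.

Run read-out on the $m$ blocks, with $U=v$ and $R=\lceil\log_v(100N)\rceil=O_\eta(1)$. It returns a $v^2$-dominant coin with probability at least $0.98$. If $\tau>0$, also apply Theorem 4 and run read-out on the sets $B_j'$. Weigh every returned coin. Theorems 1 and 4 give the stated cost.

Let $i$ be $\kappa$-large. Let $\theta$ be the norm of the rest of its block, and put $\theta_0=\|x_{B_0\setminus\{i\}}\|$. The set $B_0$ meets the $\kappa$ largest coins with probability at most $\kappa/m$. The remaining coins contribute at most $\kappa x_i^2/m$ to $\mathbb E\theta_0^2$. Also $\theta$ and $\theta_0$ are independent and identically distributed, so $\Pr[\theta\le\theta_0]\ge1/2$. For large $C$ it follows that, with probability at least $0.48$,

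$$i\notin B_0\qquad\text{and}\qquad\theta\le\theta_0\le u_1^{-16}|x_i| .$$

Fix such a choice of the sets. If $|x_i|\ge v^2\theta_0$, the first read-out returns $i$ with probability at least $0.98$.

Otherwise $\theta_0\le|x_i|<v^2\theta_0$. With probability at least $0.99$ we have $\theta_0/u_1\le\tau\le u_1\theta_0$, and then Theorem 4 applies to $i$. So the second read-out returns $i$ with probability at least $0.99\cdot0.9\cdot0.98$. Multiplying by $0.48$ leaves more than $1/4$. ■

## 4 The Heavy Coin Problem

For non-negative weights, a light block certifies that all its coins are light. We use this to remove the error from Corollary 8.

**Lemma 9** *Fix $\eta>0$. Suppose $N$ coins have non-negative weights of total at most $k$. All coins of weight at least $1$, and their weights, can be found without error in an expected $O_\eta(k+N^\eta)$ weighings.*

**Proof.** If $k>N$, weigh every coin. Otherwise repeat the following round while the remaining coins have total weight $W\ge1$.

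Put $\kappa=\lceil10W\rceil$. Run $\mathrm{Find}(\kappa)$ nine times independently, with exponent $\eta/2$. Record and remove the returned coins. Distribute the others at random among $\kappa$ blocks, weigh the blocks, and discard those of weight less than $1$.

No coin of weight at least $1$ is ever discarded, so all such coins are recorded by the end.

In a round, $\mathrm{Err}_\kappa^2/\kappa\le(W/\kappa)^2\le1/100$. A coin of weight at least $1/10$ is therefore $\kappa$-large, and it remains with probability at most $(3/4)^9<1/9$. A lighter coin remains only if the rest of its block weighs more than $9/10$. By Markov's inequality this has probability at most $1/9$.

So each round divides the expected remaining weight by at least $9$. The expected number of rounds is $O(\log k)$, and the expected cost is $O_\eta(k+N^{\eta/2}\log k)$. ■

**Theorem 10** *There is a randomized adaptive algorithm that always solves the heavy coin problem correctly. Its expected time is polynomial, and its expected number of weighings is at most*

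$$(2+o(1))\frac{k\log(n/k)}{\log k}+O(k).$$

**Proof.** Weigh all the coins together and choose the unit so that $W=k$. Place the coins at random in $N=400k^6$ buckets, and regard each bucket as one coin. Lemma 9 with $\eta=1/6$ finds all buckets of weight at least $1$ in an expected $O(k)$ weighings. There are at most $k$ of them.

Run the standard read-out on these buckets and weigh the returned coins. Check that each of these buckets weighs less than $1$ once its returned coin is removed. If so, every heavy coin has been returned, and we output the returned coins of weight at least $1$. If not, we start again.

To bound the chance of a restart, let $Z$ be the sum of $x_ix_l$ over ordered pairs of distinct coins in a common bucket. Since $\mathbb EZ\le k^2/N$, we have $Z\le1/(100k^3)$ except with probability $1/(4k)$.

Assume this bound. Consider a bucket of weight $w\ge1$, and let $\theta$ be its weight without its heaviest coin. Summing over the coins of the bucket,

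$$Z\ge\sum_lx_l(w-x_l)\ge w\theta\ge\theta .$$

So $\theta<1$, and the heaviest coin is $50k^3$-dominant. By Lemma 3, all these coins are returned except with probability

$$k\cdot\frac{200k^2}{2500k^6}+\frac1{100k}\le\frac1{4k}.$$

The expected number of attempts is thus at most $1+1/k$, and (4) gives the bound. ■

## 5 The Stable Recovery Problem

We first iterate Corollary 8 with decreasing sparsity, following the scheme of [GLPS10, IPW11]. We then hash the $n$ coins into $\mathrm{poly}(k/\epsilon)$ signed buckets, as in the two-round algorithm of [IPW11].

### 5.1 Recovery from Few Coins

**Lemma 11** *Fix $\eta>0$. For $x\in\mathbb R^N$ and $0<\epsilon\le1$, we can find a set $T$ of coins, and their weights, with $O_\eta(k/\epsilon+N^\eta)$ weighings, so that the following holds. For each fixed set $H$ with $|H|\le k$, with probability at least $0.96$,*

$$\|x_{H\setminus T}\|^2\le\epsilon\|x_{-H}\|^2 .$$

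**Proof.** We may assume $k\le N$. For $r=0,\dots,\lfloor\log_{16}k\rfloor$ put

$$k_r=k16^{-r},\qquad\epsilon_r=\epsilon2^{-r-1},\qquad\kappa_r=\lceil2k_r/\epsilon_r\rceil .$$

In round $r$, run $\mathrm{Find}(\kappa_r)$ with exponent $\eta/2$ on the coins not yet in $T$. Use $O(r+1)$ independent runs, so that a $\kappa_r$-large coin is missed with probability at most $2^{-r}/1000$. Then add the returned coins to $T$. Since $\kappa_r=O(8^{-r}k/\epsilon)$, the total cost is $O_\eta(k/\epsilon+N^{\eta/2}\log^2k)$.

For the analysis let $E=\|x_{-H}\|$ and $H_0=H$. In round $r$, *abandon* the coins of $H_r$ with $x_i^2\le\epsilon_rE^2/k_r$. Let $H_{r+1}$ consist of the coins of $H_r$ that are neither abandoned nor found.

Suppose $|H_s|\le k_s$ for all $s\le r$. Then the abandoned coins have squared norm at most $\sum_s\epsilon_sE^2\le\epsilon E^2$. So the vector searched in round $r$ has squared norm at most $2E^2$ outside $H_r$. Every coin of $H_r$ that is not abandoned is therefore $\kappa_r$-large for that vector. By Markov's inequality, $|H_{r+1}|>k_r/16$ with conditional probability at most $0.016\cdot2^{-r}$.

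With probability at least $0.96$ this happens in no round. The final set $H_{r+1}$ is then empty, and $H\setminus T$ contains only abandoned coins. ■

### 5.2 The Algorithm

**Theorem 12** *There is a randomized adaptive polynomial time algorithm that, for every $x\in\mathbb R^n$ and $0<\epsilon\le1$, solves the stable recovery problem with probability at least $9/10$. It always makes at most*

$$(2+o(1))\frac{k\log(n/k)}{\log k}+O\left(\frac k\epsilon\right)$$

*weighings.*

If $k/\epsilon\ge n$, weigh every coin. Otherwise put $\delta=\epsilon/(100k)$ and $N=\lceil\delta^{-13}\rceil$, and proceed as follows.

1. Draw a uniform map $\pi:[n]\to[N]$ and uniform signs $\sigma_i$. Define $y_b=\sum_{\pi(i)=b}\sigma_ix_i$. One weighing of $y$ takes two weighings of $x$.
2. Apply Lemma 11 to $y$, with accuracy $\epsilon/1000$ and $\eta=1/13$, to get a set $T$ of buckets.
3. Let $T^*$ consist of the $k$ buckets of $T$ with the largest $|y_b|$, or of all of $T$ if $|T|<k$.
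4. Run the standard read-out on the buckets in $T^*$. Weigh each returned coin, and output the restriction $\hat x$ of $x$ to these coins.

Step 2 makes $O(k/\epsilon)$ weighings. With (4), this gives the stated count.

### 5.3 Analysis of the Algorithm

Let $E=\mathrm{Err}_k(x)$ and $G=\{i:|x_i|>\delta^2E\}$. Let $H$ be the part of $G$ that lies among the $k$ largest coins. Then

$$|G|\le k+\delta^{-4}\le2\delta^{-4},\qquad\|x_{-G}\|^2\le\|x_{-H}\|^2\le(1+k\delta^4)E^2\le2E^2 .$$

Let $r_b$ be the contribution to $y_b$ of the coins outside $G$. We have

$$\mathbb E\sum_br_b^2\le2E^2,\qquad\mathbb E\sum_br_b^4\le\sum_{i\notin G}x_i^4+\frac{12E^4}N\le3\delta^4E^4 .$$

Also, $\pi$ fails to be injective on $G$ with probability at most $|G|^2/N<0.01$. So with probability at least $0.97$,

$$\pi\text{ is injective on }G,\qquad\|r\|^2\le200E^2,\qquad\|r\|_\infty\le5\delta E .\tag{8}$$

Given (8), we have $\|y_{-\pi(H)}\|\le16E$. Except with probability $0.04$, Lemma 11 then gives

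$$\|y_{\pi(H)\setminus T}\|\le0.51\sqrt\epsilon\,E .\tag{9}$$

For $i\in G$, let $\theta_i$ be the norm of the coins outside $G$ that share its bucket. Then $\mathbb E\theta_i^2/x_i^2\le2\delta^{-4}/N$. The read-out uses fresh randomness. By Lemma 3, the probability that $\pi$ is injective on $G$ and some $i\in G$ with $\pi(i)\in T^*$ is not returned is at most

$$200k^2\,|G|\,\frac{2\delta^{-4}}N+\frac1{100k}\le0.02 .$$

Hence, with probability at least $0.9$, both (8) and (9) hold and all such coins are returned. Assume this from now on.

Put $w_b=|x_i|$ if $b=\pi(i)$ for some $i\in G$, and $w_b=0$ otherwise. Then $|y_b|$ and $w_b$ differ by at most $5\delta E$, and

$$\|x-\hat x\|^2\le\|x\|^2-\sum_{b\in T^*}w_b^2=\|x_{-H}\|^2+\sum_{b\in\pi(H)\setminus T^*}w_b^2-\sum_{b\in T^*\setminus\pi(H)}w_b^2 .$$

By (9), the buckets of $\pi(H)\setminus T$ contribute at most $(0.51\sqrt\epsilon+5\delta\sqrt k)^2E^2\le0.32\,\epsilon E^2$.

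The other buckets of $\pi(H)\setminus T^*$ lie in $T\setminus T^*$. If there are any, then $|T^*|=k\ge|\pi(H)|$. So we can match each such $b$ to a distinct $b'\in T^*\setminus\pi(H)$. Since $|y_b|\le|y_{b'}|$, we have $w_b\le w_{b'}+10\delta E$. Since $w_{b'}\le E$, it follows that $w_b^2-w_{b'}^2\le21\delta E^2$. The matched pairs thus contribute at most $0.21\,\epsilon E^2$.

Altogether,

$$\|x-\hat x\|^2\le(1+k\delta^4+0.53\,\epsilon)E^2\le(1+\epsilon)E^2 .$$

This proves Theorem 12. ■

## 6 Lower Bounds

This section shows that no term in (2) or (3) can be removed. The proof of part 2 below extends the variance and entropy argument for non-adaptive weighing [ER63, P77]. It limits the total variance that adaptivity can create, in the spirit of dependence balance bounds [HW89]. Part 3 is due to Arias-Castro, Candès and Davenport [ACD13]; we give their argument in the form needed here.

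**Theorem 13** *Let $n\ge2k$. Suppose an adaptive algorithm solves the heavy coin problem without error in at most $T$ expected weighings on every input, or solves the stable recovery problem with probability $9/10$ in at most $T$ weighings. Then*

1. $T=\Omega(k\log n/\log k)$.
2. $T\ge(2-o(1))\,k\log(n/k)/\log k$.
3. *For stable recovery with $n\ge k/\epsilon^2$, we also have $T=\Omega(k/\epsilon)$.*

**Proof.** *Part 1.* Give $\lfloor k/2\rfloor$ fixed coins independent uniform weights in $[1,2]$, and give the others weight $0$. Both problems require these weights exactly. With fewer than $\lfloor k/2\rfloor$ linear equations the output is correct with probability $0$. So $T\ge\lfloor k/2\rfloor$.

Both problems also require exact recovery of the indicator vector of any $k$-set. Stop the algorithm after $T'=\lfloor(1+1/k)T\rfloor$ weighings. By Markov's inequality it still succeeds with probability at least $1/(k+1)$. Fix its random bits so that it identifies a family $\mathcal F$ of at least $\binom nk/(k+1)$ sets. Then

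$$\log|\mathcal F|\ge k\log(n/k)-\log(k+1)\ge\tfrac15k\log(n/k).\tag{10}$$

Each reading has at most $k+1$ values, so $T'=\Omega(k\log(n/k)/\log k)$. Together with $T\ge\lfloor k/2\rfloor$, this proves part 1.

*Part 2.* Let $X$ be uniform in $\mathcal F$, and let $J$ be a uniform element of $X$. Let $A_t$ be the $t$-th set weighed and $a_t$ its reading, padding with empty weighings up to $T'$. Let $p_t$ be the law of $J$ given $a_1,\dots,a_t$. Then

$$a_t=k\,p_t(A_t),\qquad\mathbb E[a_t\mid a_{<t}]=k\,p_{t-1}(A_t).$$

With mutual information measured in nats, Pinsker's inequality and the chain rule give

$$\sum_t\mathbb E\operatorname{Var}(a_t\mid a_{<t})\le\frac{k^2}2\sum_tI(J;a_t\mid a_{<t})\le\frac{k^2}2I(J;X)\le\frac{k^2}2\ln\frac nk .$$

By the bound on $T'$ above, the average conditional variance is $O(k\log k)$. An integer random variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$ bits [CT06]. The readings determine $X$, so concavity gives

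$$\log|\mathcal F|\le\frac{T'}2\left(\log k+\log\log k+O(1)\right).$$

The first inequality in (10) now yields part 2.

*Part 3.* By part 1 we may assume $\epsilon\le1/4$. Put $b=\lfloor\epsilon^{-2}\rfloor$ and $\mu^2=80/\epsilon$. Take $k$ groups of $b$ coins, and give all other coins weight $0$. In each group independently, with probability $1/2$, mark one uniformly chosen coin. Let $S$ be the marked set, and let $x=\mu\mathbf 1_S+g$ with $g$ standard Gaussian on the $kb$ coins. Let $I$ be the support of the output.

We have $\mathrm{Err}_k(x)^2\le\|x_{-S}\|^2\le\|g\|^2$. Success therefore implies $\|x_{S\setminus I}\|^2\le\|g_I\|^2+\epsilon\|g\|^2$, and hence

$$\mu^2|S\setminus I|\le2\|g_I\|^2+2\epsilon\|g\|^2+2\|g_S\|^2 .$$

Since $\|g_I\|^2\le(k\sum_ig_i^4)^{1/2}$, the right side has expectation at most $8k/\epsilon$. Successful runs thus contribute at most $k/10$ to $\mathbb E|S\setminus I|$, and so do failed runs. It follows that $\mathbb E|S\cap I|\ge0.3k$.

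Orthonormalize the queries on these $kb$ coins into vectors $v_t$. Given $S$, the answers are $\mu\langle v_t,\mathbf 1_S\rangle$ plus independent standard Gaussians. Fix a coin $i$, and let $\mathbb E_0$ denote expectation given that its group has no mark. Then $\mathbb E_0\le2\mathbb E$ on non-negative variables.

The relative entropy of the transcript with no mark in this group, with respect to the transcript with $i$ marked, is at most $\frac{\mu^2}2\mathbb E_0\sum_tv_t(i)^2$. By Pinsker's inequality,

$$\Pr[i\in I\mid i\in S]\le2\Pr[i\in I]+\frac\mu2\Big(2\,\mathbb E\sum_tv_t(i)^2\Big)^{1/2}.$$

Multiply by $\Pr[i\in S]=1/(2b)$ and sum over $i$. By the Cauchy–Schwarz inequality,

$$0.3k\le\frac kb+\frac\mu4\sqrt{\frac{2kT}b}\le\frac k{16}+\sqrt{20\,\epsilon kT}.$$

Hence $T=\Omega(k/\epsilon)$. ■
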